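\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\av}{av}

\title{Bias and variance of the local additive estimator:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive models escape the curse of dimensionality at the price of a model bias. The {\it local additive estimator} of Park and Seifert~(2008) reduces this bias by fitting an additive model with bandwidth $h$ inside a window of half-width $w$. Their main theorem bounds the bias by $h^2+w^4$, plus a term coming from bilinear functions, for twice continuously differentiable regression functions. We show that this is false as stated. We give a short proof of the same bound, at every interior point, under three further conditions, none of which can be dropped. For smooth backfitting only the smoothness condition is needed to obtain the claimed mean squared error. That proof uses no backfitting theory, because covariates in a small window are almost independent.
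\end{abstract}

\section{Introduction}\label{sec:intro}

An additive regression function can be estimated at a one--dimensional rate, whatever the number of covariates. The smooth backfitting estimator (SBE) of Mammen, Linton and Nielsen~(1999) even estimates each component as well as if the others were known. When the regression function is not additive, however, an additive fit is inconsistent, whereas unrestricted estimation suffers from the curse of dimensionality (Stone 1980).

Studer et al.~(2005) bridged these extremes by penalizing the nonadditive part of a local linear fit. Park and Seifert~(2008), henceforth PS, localized the additive fit instead. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[-1,1]^d$, $d\ge2$, and let $r(x)=E[Y|X=x]$. To compute the local additive estimator $\hat r_{ladd}(x_0)$, one fits an additive model to the data in $x_0+[-w,w]^d$ and evaluates the fit at $x_0$. Theorem~1 of PS bounds the bias and variance of this estimator. Applied to the SBE, it leads to a mean squared error of order $n^{-8/(9+d)}$ when $r$ has two continuous derivatives.

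That theorem cannot be proved at its stated strength, because its bias bound is false. A counterexample is the SBE with uniform design and $r(x)=(x_1+x_2)^2+|x|^3$. What we prove is the following. 1) Under the hypotheses of PS, the variance bound holds as stated and the bias bound holds with two explicit extra terms. The proof is one identity, with no exceptional set of points and no case distinction. 2) Three conditions remove the extra terms, and the bound can fail if any one of them is omitted. 3) For the SBE, the rate $n^{-8/(9+d)}$ holds under the smoothness condition alone, without the restriction $d\le8$ of PS.

The rescaling of the window and the separation of additive from bilinear terms are due to PS. They also state a bias expansion for uniform design and four derivatives, and a bias bound of order $h^2+w^3$ for Lipschitz second derivatives. For the SBE they rely on Mammen et al.~(1999) and on a separate technical report. The main simplification here concerns this step. Even in the simplified treatment of Hiabu et al.~(2022), the general theory of the SBE goes through closed sums of subspaces and compact operators. In a small window the design density is within $O(w^2)$ of a product density. The normal equations are then solved by a contraction, and the bias can be read off the projection formula of Hoeffding~(1948). Contraction arguments are familiar from ordinary backfitting (Buja et al.~1989), where Opsomer and Ruppert~(1997) obtain them from an assumption of near independence. Here localization supplies that property.

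Our statements about PS refer to the arXiv version. We have not seen the text of the journal version (Park and Seifert 2010) or of the technical report.

Section~\ref{sec:main} contains the main result and its application to the SBE. The counterexamples follow in Section~\ref{sec:ex}. The properties of the SBE that we use are derived from its definition in the Appendix.

\section{Local additive estimation}\label{sec:main}

\subsection{Preliminaries}

Fix an interior point $x_0$. The bandwidths $h_1,\dots,h_d$ have a common order $h$. Put $\tilde h_j=h_j/w$ and $\tilde h=h/w$, and let $w\to0$ and $\tilde h\to0$. We work under the following assumptions.
\begin{itemize}
\item[(A.1)] Both $r$ and $f$ belong to $C^2$.
\item[(A.2)] The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.
\item[(A.3)] $0<\inf f\le\sup f<\infty$.
\item[(A.4)] The conditional variance of $Y$ given $X$ is a constant $\sigma^2$.
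\item[(A.5)] $m=nw^d\to\infty$ and $m\tilde h^2/\ln m\to\infty$.
\end{itemize}
The kernel enters only through the SBE. Assumption (A.4) is the convention under which PS compute variances. In (A.5) they have the stronger requirement with $\tilde h^d$ in place of $\tilde h^2$.

Number the observations in the window $1,\dots,\tilde n$ and put $U_i=(X_i-x_0)/w$. The count $\tilde n$ is binomial, so
\begin{equation}\label{e:n}
\tilde n=2^df(x_0)\,nw^d\,(1+o_p(1))\,.
\end{equation}
We argue conditionally on $\tilde n$. The $U_i$ are then independent with density $f_w(u)\propto f(x_0+wu)$ on $[-1,1]^d$, and
\begin{equation}\label{e:f}
\|f_w-f_0\|_\infty=O(w)\,,\qquad f_0=2^{-d}\,.
\end{equation}

For an additive estimator that is linear in $Y$, we have $\hat r_{ladd}(x_0)=\sum_iW_iY_i$ with weights depending only on the design. Write
\[
Tg=\sum_{i=1}^{\tilde n}W_i\,g(U_i)\,.
\]
Bias and variance, conditional on the design, are
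\[
B=T\{r(x_0+w\,\cdot)\}-r(x_0)\,,\qquad V=\sigma^2\sum_iW_i^2\,,
\]
and $MSE=B^2+V$. Statements are understood to hold with probability tending to one. For a possibly random $c$, $O_p(c)$ denotes a quantity bounded by $O_p(1)\,c$.

PS use the term {\it oracle optimal} for an estimator that has the bias and variance of a one--dimensional local linear smoother when the model is additive. We need only the orders: for nonrandom additive $C^2$ functions $a$, which may depend on $n$,
\begin{equation}\label{e:oracle}
Ta-a(0)=O_p(\tilde h^2\|a''\|_\infty)\,,\qquad \sum_iW_i^2=O_p\big((\tilde n\tilde h)^{-1}\big)\,.
\end{equation}
In particular, $Ta=a(0)$ for all affine $a$.

For $j\ne k$ let $b^{jk}(u)=(u_j-\bar U_j)(u_k-\bar U_k)$, where bars denote sample means. Put $\hat b_w^{jk}=Tb^{jk}$, let $\hat b_0^{jk}$ be the same quantity under the design density $f_0$, and set $\beta=\max_{j\ne k}|\hat b^{jk}_0|$. Theorem~1 of PS concerns linear, oracle optimal estimators that converge as $f_w\to f_0$ and satisfy, for a constant $L$,
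\begin{equation}\label{e:L}
|\hat b_w^{jk}-\hat b_0^{jk}|\le L\|f_w-f_0\|_2^2\,,\qquad j\ne k\,.
\end{equation}
It asserts that
\begin{equation}\label{e:PS}
B^2=O_p(h^4+w^8+w^4\beta^2)\,,\qquad V=O_p\big((nw^{d-1}h)^{-1}\big)\,,
\end{equation}
unless $x_0$ lies on the boundary of one of the sets $A_{j,k}=\{x: r''_{j,k}(x)=0\}$.

\subsection{Main result}

Fix any representation, valid for $x$ near $0$, of the form
\begin{equation}\label{e:dec}
r(x_0+x)=a(x)+\sum_{j<k}c_{jk}x_jx_k+p(x)+R(x)\,,
\end{equation}
where $a$ is additive and $C^2$, $p$ is a homogeneous cubic polynomial or zero, and $R(0)=0$. A Taylor expansion is one choice. Define
\[
\Lambda=\sum_i|W_i|\,,\qquad \gamma=\max_{j,k,l}|T(u_ju_ku_l)|\,,\qquad \rho(w)=\sup_{[-w,w]^d}|R|\,.
\]
The three further conditions are
\begin{itemize}
\item[(B.1)] $\Lambda=O_p(1)$;
\item[(B.2)] $\gamma=O_p(w+\tilde h)$;
\item[(B.3)] the representation (\ref{e:dec}) can be chosen with $\rho(w)=O(w^4)$.
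\end{itemize}
Condition (B.3) holds if, near $x_0$, $r$ is the sum of an additive $C^2$ function and a function with Lipschitz third derivatives.

\begin{thm}\label{thm:main}
Let the additive estimator be linear and satisfy (\ref{e:oracle}) and (\ref{e:L}). At every interior point $x_0$,
\[
B=O_p\big(h^2+w^4+w^2\beta+w^3\gamma+\Lambda\rho(w)\big)\,,\qquad V=O_p\big((nw^{d-1}h)^{-1}\big)\,.
\]
Under (B.1)--(B.3), the bounds (\ref{e:PS}) hold at every interior point.
\end{thm}

\begin{proof}
The variance bound is (\ref{e:oracle}) combined with (\ref{e:n}). For the bias, put $x=wu$ in (\ref{e:dec}) and apply $T$:
\begin{equation}\label{e:id}
B=\big[T\{a(w\,\cdot)\}-a(0)\big]+w^2\sum_{j<k}c_{jk}T(u_ju_k)+w^3\,Tp+T\{R(w\,\cdot)\}\,.
\end{equation}
The first term is $O_p(\tilde h^2w^2)=O_p(h^2)$, the third is $O(w^3\gamma)$, and the last is at most $\Lambda\rho(w)$ in absolute value. Since $b^{jk}-u_ju_k$ is affine,
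\[
T(u_ju_k)=\hat b_w^{jk}-\bar U_j\bar U_k\,.
\]
Here $|\hat b_w^{jk}|\le\beta+O(w^2)$ by (\ref{e:f}) and (\ref{e:L}). Also $\bar U_j=O_p(w+\tilde n^{-1/2})=O_p(w+\tilde h)$ by (\ref{e:f}) and (A.5). So the second term is $O_p(w^2\beta+w^4+h^2)$. For the final assertion, (B.2) gives $w^3\gamma=O_p(w^4+w^2h)=O_p(w^4+h^2)$.
\end{proof}

\subsection{Behavior for additive and general regression functions}

If $r$ is additive near $x_0$, only the first term of (\ref{e:id}) is present, and $B=O_p(h^2)$ without any of (B.1)--(B.3).

For general $r\in C^2$, use the second order Taylor expansion in (\ref{e:dec}). Then $p=0$ and $\rho(w)=O(w^2\omega(w))$, where $\omega$ is the modulus of continuity of $r''$ at $x_0$. Thus (B.1) alone gives
\[
B=O_p\big(h^2+w^4+w^2\beta+w^2\omega(w)\big)\,,
\]
which is (\ref{e:PS}) whenever $\omega(w)=O(\tilde h^2+w^2)$.

PS discard the remainder when $r''_{j,k}(x_0)\neq0$, on the ground that it is the bilinear term with an extra factor $o(1)$. But $T(u_ju_k)$ is small through cancellation, and a factor that varies with $u$ can destroy the cancellation. Section~\ref{sec:ex} shows that the order $w^2\omega(w)$ is attained.

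\subsection{Local additive estimator based on the SBE}\label{subsec:sbe}

For $t\in[-1,1]$ put
\[
K_{ij}(t)=\frac{K((U_{ij}-t)/\tilde h_j)}{\int_{-1}^1K((U_{ij}-s)/\tilde h_j)\,ds}\,,\qquad
z_{ij}(t)=\Big(1,\frac{U_{ij}-t}{\tilde h_j}\Big)^{\!\top}.
\]
The local linear SBE minimizes
\begin{equation}\label{e:sbe}
\sum_{i=1}^{\tilde n}\int_{[-1,1]^d}\Big\{Y_i-\theta_0-\sum_jz_{ij}(t_j)^\top\theta_j(t_j)\Big\}^2\prod_jK_{ij}(t_j)\,dt
\end{equation}
over constants $\theta_0$ and continuous functions $\theta_j:[-1,1]\to\mathbb R^2$. The local additive estimator is $\theta_0+\sum_je_1^\top\theta_j(0)$, where $e_1=(1,0)^\top$.

For a product density $\pi=\prod_j\pi_j$ on $[-1,1]^d$, the Hoeffding projection of $g$ onto the additive functions is
\[
P_\pi g(u)=\sum_j\int g(u)\prod_{k\ne j}\pi_k(u_k)\,du_k-(d-1)\int g\pi\,.
\]
Write $\nu=(\tilde n\tilde h)^{-1/2}$ and $\mu_0(K^2)=\int K^2$. The next result is proved in the Appendix.

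\begin{prop}\label{prop:sbe}
The SBE exists, is linear, and satisfies (\ref{e:oracle}) and (B.1), with
\[
\sum_iW_i^2=2\mu_0(K^2)\sum_j(\tilde n\tilde h_j)^{-1}(1+o_p(1))\,.
\]
For a fixed $g\in C^2([-1,1]^d)$ and any nonrandom sequence of product densities $\pi$,
\begin{equation}\label{e:proj}
Tg=P_\pi g(0)+O_p\big(\|f_w-\pi\|_\infty+\tilde h^2+\nu\big)\,.
\end{equation}
\end{prop}

\begin{thm}\label{thm:sbe}
At every interior point $x_0$, the local additive estimator based on the SBE has
\begin{align*}
B&=O_p\big(h^2+w^4+\rho(w)+w^2\nu\big)\,,\\
V&=\frac{2\mu_0(K^2)\sigma^2}{2^df(x_0)}\sum_j(nw^{d-1}h_j)^{-1}(1+o_p(1))\,.
\end{align*}
\end{thm}

\begin{proof}
The variance follows from Proposition~\ref{prop:sbe} and (\ref{e:n}). The first and last terms of (\ref{e:id}) are $O_p(h^2)$ and $O_p(\rho(w))$.

Let $\alpha$ be the gradient of $\ln f$ at $x_0$. Since $\ln f(x_0+wu)=\ln f(x_0)+w\alpha^\top u+O(w^2)$, the product density $\pi(u)\propto\exp(w\alpha^\top u)$ satisfies $\|f_w-\pi\|_\infty=O(w^2)$. Its coordinate means $m_j$ are $O(w)$, and $P_\pi(u_ju_k)(0)=-m_jm_k$ for $j\ne k$. Hence (\ref{e:proj}) gives
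\[
T(u_ju_k)=O_p(w^2+\tilde h^2+\nu)\,.
\]
A homogeneous cubic $p$ is odd, so $P_{f_0}p(0)=0$, and (\ref{e:proj}) with $\pi=f_0$ gives
\[
Tp=O_p(w+\tilde h^2+\nu)\,.
\]
Insert these two bounds in (\ref{e:id}).
\end{proof}

Condition (\ref{e:L}) was not needed. The last display shows that the SBE satisfies (B.2) when $\tilde n\tilde h^3$ is bounded away from zero. The variance constant agrees with Theorem~2 of PS when $f(x_0)=2^{-d}$. The term $w^2\nu$ comes from the randomness of the design, and its square is negligible compared with $\nu^2$, the order of the variance. Therefore
\[
MSE=O_p\big(h^4+w^8+\rho(w)^2+(nw^{d-1}h)^{-1}\big)\,.
\]

\begin{cor}\label{cor:rate}
Suppose that $\rho(w)=O(w^s)$ with $2<s\le4$, and take $w\asymp n^{-2/(5s+2d-2)}$ and $h\asymp w^{s/2}$. The local additive estimator based on the SBE then has
\[
MSE=O_p\big(n^{-4s/(5s+2d-2)}\big)\,.
\]
In particular, (B.3) gives $MSE=O_p(n^{-8/(9+d)})$ for every $d\ge2$.
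\end{cor}

Indeed, each term of the MSE is $O_p(w^{2s})$, and (A.5) holds because $m\tilde h^2\asymp w^{-1-3s/2}$. As $s$ decreases to $2$, the exponent tends to the local linear one, $4/(4+d)$.

\section{Counterexamples}\label{sec:ex}

Take $d=2$, uniform $f$, $x_0=0$, independent normal errors, $w=n^{-1/11}$ and $h_1=h_2=h=w^2$. Then $\tilde h=w$, while $\tilde n$ and $\nu$ have orders $w^{-9}$ and $w^4$. Since $f_w=f_0$, condition (\ref{e:L}) and the convergence hypothesis of PS hold trivially.

Let $q(x)=(x_1+x_2)^2$. Each example has $r=q+g$ with $g\in C^2$ and $g''(0)=0$. All second derivatives of $r$ at $0$ equal $2$, so $x_0$ lies outside every closed set $A_{j,k}$. Each estimator will be linear and oracle optimal with $\beta=O_p(w^2)$. All hypotheses of PS are thus met, and (\ref{e:PS}) asserts that $B=O_p(w^4)$.

\begin{prop}\label{prop:ex}
In this setting the following hold.
\begin{itemize}
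\item[(i)] For $g=(x_1^2+x_2^2)^{s/2}$ with $2<s<4$, the SBE has $B=c_sw^s+O_p(w^4)$ with $c_s<0$. Here (B.1) and (B.2) hold.
\item[(ii)] For $g=x_1^2x_2$ there is an estimator with $B=\frac4{135}w^3+O_p(w^4)$ for which (B.1) and (B.3) hold.
\item[(iii)] For $g=x_1^2x_2^2$ there is an estimator with $B=(\frac4{45})^2w^{15/4}+O_p(w^4)$ for which (B.2) and (B.3) hold.
\end{itemize}
\end{prop}

\begin{proof}
(i) By Section~\ref{subsec:sbe}, the SBE satisfies (B.1) and (B.2), and $\beta=|T(u_1u_2)+\bar U_1\bar U_2|=O_p(w^2)$. By homogeneity, $B=w^2Tq+w^sTg$. Apply (\ref{e:proj}) with $\pi=f_0$, where the error is $O_p(w^2)$. We have $P_{f_0}q(0)=\frac13+\frac13-\frac23=0$, and
\[
c_s=P_{f_0}g(0)=\frac14\int_{[-1,1]^2}\big\{|u_1|^s+|u_2|^s-(u_1^2+u_2^2)^{s/2}\big\}\,du\,.
\]
The integrand is negative off the axes because $s>2$.

(ii), (iii) Put $\phi(t)=t^2-1/3$. In (ii) take $\psi(u)=\phi(u_1)u_2$ and $\lambda=1$. In (iii) take $\psi(u)=\phi(u_1)\phi(u_2)$ and $\lambda=w^{-1/4}$. In both cases $\psi$ is orthogonal in $L^2(f_0)$ to $u_1u_2$ and to all additive functions.

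Let $\psi_i$ be the residuals of the least squares affine fit to the points $(U_i,\psi(U_i))$. Add the constant $\lambda\tilde n^{-1}\sum_i\psi_iY_i$ to the SBE. This gives a linear additive estimator with functional $T+\lambda Q$, where $Qv=\tilde n^{-1}\sum_i\psi_iv(U_i)$. The functional $Q$ vanishes on affine functions. The coefficients of the affine fit are $O_p(\tilde n^{-1/2})$, so for nonrandom $v$,
\[
Qv=\int\psi vf_0+O_p(w^{9/2}\|v\|_\infty)\,.
\]
Applied to an additive $a$ minus its affine Taylor polynomial, this gives $\lambda Qa=O_p(w^4\|a''\|_\infty)$. The squares of the added weights sum to $O_p(\lambda^2/\tilde n)=o_p(\nu^2)$. Thus the new estimator is oracle optimal, with the same leading terms as the SBE. It has $\beta=O_p(w^2)$ because $\lambda Q(u_1u_2)=O_p(w^4)$.

Since $r$ is a polynomial, (B.3) holds, and the SBE has bias $O_p(w^4)$ by Theorem~\ref{thm:sbe}. The new estimator therefore has
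\[
B=\lambda w^{\deg g}\int\psi gf_0+O_p(w^4)\,.
\]
The stated constants follow from $\frac12\int_{-1}^1\phi(t)t^2\,dt=4/45$. In (ii) the added weights are uniformly $O_p(1/\tilde n)$, so (B.1) is preserved. In (iii) the even function $\psi$ is orthogonal to homogeneous cubics, so (B.2) is preserved.
\end{proof}

Part (i) contradicts Theorem~1 of PS and also their Corollaries~1 and~2. Parts (ii) and (iii) show that smoothness of $r$ alone does not repair the theorem for general linear estimators.

\section*{Appendix}

Write $\av$ for the average over $i=1,\dots,\tilde n$. Put $\kappa_{ij}=K_{ij}z_{ij}$, $\bar\kappa_j=\av\kappa_{ij}$ and, for $j\ne k$,
\[
M_j(t)=\av\{\kappa_{ij}(t)z_{ij}(t)^\top\}\,,\qquad
C_{jk}(t,s)=\av\{\kappa_{ij}(t)\kappa_{ik}(s)^\top\}-\bar\kappa_j(t)\bar\kappa_k(s)^\top.
\]
Note that $\int K_{ij}=1$, $|\kappa_{ij}|\le\sqrt2K_{ij}$ and $M_je_1=\bar\kappa_j$. For $\tilde h_j\le1$ the denominator of $K_{ij}$ lies in $[\tilde h_j/2,\tilde h_j]$. Hence $K_{ij}(t)=O(1/\tilde h)$, and its Lebesgue integral as a function of $U_{ij}$ is at most $2$. In particular, $E[K_{ij}(t)]$ and $E[K_{ij}(t)K_{ik}(s)]$ are uniformly bounded.

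\begin{lem}\label{lem:design}
Uniformly in $t,s\in[-1,1]$, the matrices $M_j(t)$ and $M_j(t)^{-1}$ are $O_p(1)$, and $C_{jk}(t,s)=o_p(1)$. Moreover, $e_1^\top M_j(0)^{-1}=2e_1^\top+o_p(1)$.
\end{lem}

\begin{proof}
Each entry of $M_j(t)$ or of $\av\{\kappa_{ij}(t)\kappa_{ik}(s)^\top\}$ is an average of independent terms. These have absolute value and variance $O(\tilde h^{-2})$, and Lipschitz constant $O(\tilde h^{-3})$ in $(t,s)$. By Bernstein's inequality, a deviation from the mean larger than a fixed $\epsilon>0$ has probability at most $2\exp(-c_\epsilon\tilde n\tilde h^2)$. A grid of mesh $\tilde h^4$ has $O(\tilde h^{-8})=O(\tilde n^4)$ points. By a union bound and (A.5), the entries are uniformly within $o_p(1)$ of their means.

By (\ref{e:f}), these means change by $O(w)$ when $f_w$ is replaced by $f_0$. Under $f_0$ the coordinates are independent, which gives $C_{jk}=o_p(1)$. Also under $f_0$, the mean of $M_j(t)$ is bounded and dominates the positive definite matrix $\frac12\int_IK(v)(1,v)^\top(1,v)\,dv$, where $I=[0,1]$ if $t\le0$ and $I=[-1,0]$ otherwise. At $t=0$, for $\tilde h_j\le1/2$, this mean equals $\frac12\mathrm{diag}(1,\int v^2K(v)\,dv)$.
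\end{proof}

\paragraph{Proof of Proposition~\ref{prop:sbe}}
Moving a constant from the first coordinate of $\theta_j$ to $\theta_0$ changes neither (\ref{e:sbe}) nor the fitted value. We may therefore impose
\begin{equation}\label{e:norm}
\int\bar\kappa_j^\top\theta_j=0\,,\qquad j=1,\dots,d\,.
\end{equation}
The criterion is a convex quadratic. Under (\ref{e:norm}), its minimizers are characterized by $\theta_0=\bar Y$ and
\begin{equation}\label{e:ne}
\av\Big[\kappa_{ij}(t)\Big\{Y_i-\bar Y-z_{ij}(t)^\top\theta_j(t)-\sum_{k\ne j}\int\kappa_{ik}^\top\theta_k\Big\}\Big]=0
\end{equation}
for all $j$ and $t$. With $y_j=\av\{\kappa_{ij}(Y_i-\bar Y)\}$, and using (\ref{e:norm}), this reads
\begin{equation}\label{e:sys}
M_j(t)\theta_j(t)+\sum_{k\ne j}\int C_{jk}(t,s)\theta_k(s)\,ds=y_j(t)\,,
\end{equation}
or $(M+C)\theta=y$ for short. Conversely, integrating the first row of (\ref{e:sys}) over $t$ gives (\ref{e:norm}), since the first rows of $C_{jk}(\cdot,s)$ and $y_j$ integrate to zero. So it suffices to solve (\ref{e:sys}).

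Let $\|\theta\|_\infty=\max_j\sup|\theta_j|$ and $\|\theta\|_1=\sum_j\int|\theta_j|\le2d\|\theta\|_\infty$. Lemma~\ref{lem:design} gives $\|M^{-1}C\theta\|_\infty\le o_p(1)\|\theta\|_1$, so $M^{-1}C$ has operator norm $o_p(1)$ for both norms. For every continuous $y$, the equation $\theta=M^{-1}y-M^{-1}C\theta$ thus has a unique continuous solution. It is linear in $y$ and satisfies
\begin{equation}\label{e:stab}
\|\theta\|_\infty\le O_p(1)\|y\|_\infty\,,\qquad \|\theta-M^{-1}y\|_\infty\le o_p(1)\|y\|_1\,,
\end{equation}
with factors depending only on the design. This proves existence and linearity. We now apply (\ref{e:stab}) to three kinds of response.

\medskip\noindent{\it Unit vectors.} If $Y$ is the $i$th unit vector, the fitted value is $W_i$. Here $\bar Y=1/\tilde n$, $y_j=(\kappa_{ij}-\bar\kappa_j)/\tilde n$ and $\|y\|_1\le2\sqrt2\,d/\tilde n$. By (\ref{e:stab}) and Lemma~\ref{lem:design},
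\[
\tilde nW_i=\sum_j(2+o_p(1))K_{ij}(0)-(d-1)+o_p(1)\,,
\]
uniformly in $i$. Since $\av K_{ij}(0)=O_p(1)$, (B.1) follows. Furthermore, $\av\{K_{ij}(0)K_{ik}(0)\}=O_p(1)$ for $j\ne k$, and Chebyshev's inequality gives $\tilde h_j\av\{K_{ij}(0)^2\}=\mu_0(K^2)/2+o_p(1)$. Squaring the display and averaging yields the formula for $\sum_iW_i^2$.

\medskip\noindent{\it Additive functions.} Let $Y_i=a(U_i)$ with $a(u)=a_0+\sum_ja_j(u_j)$, and put $\eta=\tilde h^2\|a''\|_\infty$. Allocate the constants so that $\theta_j^*=(a_j,\tilde h_ja_j')^\top$ satisfies (\ref{e:norm}). By Taylor's theorem,
\[
z_{ij}(t)^\top\theta_j^*(t)=a_j(U_{ij})+O(\eta)\qquad\text{whenever }K_{ij}(t)>0\,.
\]
Hence $\int\kappa_{ij}^\top\theta_j^*=a_j(U_{ij})+O(\eta)$, and averaging over $i$ gives $\bar Y=a_0+O(\eta)$. At $\theta^*$, the expression in braces in (\ref{e:ne}) is therefore $O(\eta)$ whenever $K_{ij}(t)>0$. This means that $\|y-(M+C)\theta^*\|_\infty=O_p(\eta)$. By (\ref{e:stab}), $\|\theta-\theta^*\|_\infty=O_p(\eta)$, so $Ta-a(0)=O_p(\eta)$. This completes the proof of (\ref{e:oracle}).

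\medskip\noindent{\it Interactions.} The function $P_\pi g$ is additive, with second derivatives bounded by those of $g$. Thus $TP_\pi g=P_\pi g(0)+O_p(\tilde h^2)$. It remains to treat $Y_i=\xi(U_i)$, where $\xi=g-P_\pi g$ is bounded by $2d\|g\|_\infty$.

Under $\pi$, the conditional mean of $\xi$ given any one coordinate is zero, so $Y_i$ and $\kappa_{ij}(t)Y_i$ have mean zero. Under $f_w$ they have mean $O(\|f_w-\pi\|_\infty)$ and variance $O(1/\tilde h)$, uniformly in $t$. Their averages therefore have expected norm $O(\delta)$, where $\delta=\|f_w-\pi\|_\infty+\nu$. By Fubini's theorem and Markov's inequality, $\bar Y$, $y_j(0)$ and $\|y\|_1$ are all $O_p(\delta)$. The second bound in (\ref{e:stab}) gives $T\xi=O_p(\delta)$, which proves (\ref{e:proj}).\hfill$\Box$

\end{document}
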